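# Entropy profiles that determine a definable set over finite fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boege determined the asymptotics of the entropy profile of the uniform distribution on the $\mathbb F_q$-rational points of a definable set. We ask whether the profile determines the distribution. In fixed characteristic it does, after adjoining finitely many definable coordinates. For large $q$, let a random vector with $q$-valued components have a profile within $\varepsilon$ of that of the enlarged set. Up to renaming symbols, its original coordinates are then within total variation $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of the uniform distribution on the given set, uniformly in $q$. The proof reconstructs the field from entropies. It also shows that the bounded error in Matúš's approximation of algebraic matroids cannot in general be made to vanish by any distributions on alphabets of the prescribed size.

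## 1. Introduction

Let $\eta=(\eta_i:i\in N)$ be a finite family of jointly distributed random variables, each with finitely many values, and let $h_\eta(I)=H(\eta_I)$, for $I\subseteq N$, be its *entropy profile*. The profile has $2^{|N|}$ entries however large the state spaces are, so one expects it to forget nearly everything about the distribution. The uniform distribution on the plane $x+y=z$ in $\mathbb F_q^3$, for instance, shares its profile with every Latin square of order $q$.

Boege [Boe25] studied the uniform distribution on $X(\mathbb G)$, where $X$ is definable in the language of rings over a finite field $\mathbb F$ and $\mathbb G/\mathbb F$ is an extension with $q$ elements. He showed that its profile has the form
$$d\log q+c+o(1),$$
where the set functions $d$ and $c$ are computable and periodic in $[\mathbb G:\mathbb F]$. For an absolutely irreducible variety, $d$ is the rank function of its algebraic matroid. This case is due to Matúš [Mat24], and Matera [Mtr25] gave explicit error bounds for it. The constant term $c$ is of arithmetic origin. It is responsible for the essentially conditional information inequalities obtained from lines and parabolas by Kaced and Romashchenko [KR13].

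These results lead from geometry to entropy, and we ask about the way back. If an arbitrary random vector has nearly the profile of a definable set, must it come from that set? Could some other construction, perhaps not algebraic at all, produce the leading term without the constant term? We prove the following, with all constants independent of the alphabet size.

1. Every affine variety over $\mathbb F$, multiplied by an affine space, has an embedding $\widehat V\subseteq\mathbb A^E$ which is rigid. If the profile of an arbitrary subset of $\mathbb G^E$ is within $\varepsilon\le 1/2$ of that of $\widehat V(\mathbb G)$, then after renaming the symbols in each coordinate the two sets differ in $O(\varepsilon)|\widehat V(\mathbb G)|$ points (Theorem 4.2).
2. Every $\mathbb F$-definable set $X$ has a definable enlargement whose profile, for large $\mathbb G$, characterizes the uniform distribution on $X(\mathbb G)$. The competing random vector may be arbitrary, as long as its components take values in $\mathbb G$. An error $\varepsilon$ in the profile gives an error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ in total variation on the original coordinates, again up to renaming symbols (Theorem 4.4).
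3. In every positive characteristic there is an algebraic matroid, with rank function $r$, such that $r\log Q$ stays a fixed distance away from the profile of every random vector whose components take at most $Q$ values, for all $Q\ge2$. The distance grows linearly under direct sums (Theorem 4.5).

The closest earlier results concern exact constraints. Thakor, Chan and Grant [TCG16] characterize a distribution by entropies using auxiliary variables whose number grows with its support. Matúš [Mat99] recovered groups from exact entropic representations of matroids, and Kühne and Yashfe [KY22] and Li [Li23] encoded word problems in this way. Matúš also showed that the direct sum of the Fano and non-Fano matroids, which is algebraic, has no exact representation. That obstruction does not give the third result above: representing the summands over $\mathbb F_{2^e}$ and $\mathbb Z/(2^e-1)$ leaves an error which tends to zero.

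The proof has two sources. One is property testing, namely the linearity test [BLR93] and the principle that a nearly associative cancellative operation is nearly a group [EKK+00, GL20]. The other is the coordinatization of algebraic matroids by Evans and Hrushovski [EH91] and by Boege and Yashfe [BY26]. The latter tie the additive to the multiplicative group through the Frobenius map, using only rank conditions. In their setting the field is given in advance, whereas we have to find it.

Section 2 sets up a calculus of errors and introduces the configuration of polynomials used throughout. Section 3 constructs a ring from any approximate realization of this configuration. Section 4 proves the three results, and Section 5 discusses their hypotheses.

## 2. Approximate constraints and polynomial configurations

Logarithms are natural and $\|\cdot\|$ is the maximum norm on set functions. For a non-empty set $S\subseteq\mathbb G^N$ we write $h_S$ for the profile of the uniform distribution on $S$. A *relabeling* of $\mathbb G^N$ applies a separate permutation of $\mathbb G$ to each coordinate. Relabelings preserve entropy profiles.

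### 2.1. Approximate dependence and independence

We work with a parameter $\varepsilon>0$. Implied constants never depend on the sizes of state spaces, and $\varepsilon$ is taken sufficiently small in terms of them unless a range is specified.

Write $\alpha\doteq\beta$ if $\Pr[\alpha\ne\beta]=O(\varepsilon)$. We say that $\alpha$ is *determined by* $\beta$ if $\alpha\doteq F(\beta)$ for some function $F$. It is *nearly constant* if $F$ can be taken constant.

Two distributions $\mu,\nu$ are *close* if $\sum_a(\sqrt{\mu(a)}-\sqrt{\nu(a)})^2=O(\varepsilon)$. This squared Hellinger distance is at most the relative entropy and at most twice the total variation distance. Its square root is a metric which does not increase under maps, nor under products with a common distribution. Applying the indicator of an event shows that close distributions have the same events of probability $O(\varepsilon)$.

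A variable $\alpha$ with values in a set $\Omega$ is *free over* $\beta$ if the law of $(\alpha,\beta)$ is close to the product of the uniform distribution on $\Omega$ and the law of $\beta$. It is then free over everything determined by $\beta$. In a relation $\doteq$ between functions of $\alpha$ and $\beta$, we may exchange $\alpha$ for an exactly uniform variable independent of $\beta$, and back. If $(\alpha,\alpha')$ is free over $\beta$, then $\alpha$ is free over $(\alpha',\beta)$.

**Lemma 2.1.**

(a) If $H(\alpha\mid\beta)=O(\varepsilon)$, then $\alpha$ is determined by $\beta$. If $H(\alpha\mid\beta)\ge\log|\Omega|-O(\varepsilon)$, then $\alpha$ is free over $\beta$.

(b) If $\gamma$ is determined by $(\alpha,\beta)$ and $\alpha$ is free over $(\beta,\gamma)$, then $\gamma$ is determined by $\beta$.

(c) Let $A,A'$ be finite $\mathbb F_p$-vector spaces, let $j\le2$, and let $\alpha\in A^j$ be free over $\beta$. Let $\Phi_\beta\colon A^j\to A'$ depend on $\beta$ and be affine in each argument. If $\Phi_\beta(\alpha)\doteq0$, then $\Phi_\beta\doteq0$.

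*Proof.* (a) The most likely value of $\alpha$ given $\beta$ is correct with probability at least $e^{-H(\alpha\mid\beta)}$. The quantity $\log|\Omega|-H(\alpha\mid\beta)$ is the relative entropy between the two laws in the definition of freeness.

(b) Make $\alpha$ independent of $(\beta,\gamma)$ and fix its best value.

(c) A non-zero map of this kind is non-zero on a proportion at least $2^{-j}$ of $A^j$. ∎

The next lemma is the linearity test of Blum, Luby and Rubinfeld [BLR93], in a form with three functions and a parameter.

**Lemma 2.2.** Let $A,A'$ be finite $\mathbb F_p$-vector spaces and let $(a,b)\in A^2$ be free over $\zeta$. Suppose that
$$F(a,\zeta)+G(b,\zeta)\doteq K(a+b,\zeta)$$
for $A'$-valued functions $F,G,K$. Then there are linear maps $L_\zeta\colon A\to A'$ such that $F(a,\zeta)-L_\zeta a$ and $G(b,\zeta)-L_\zeta b$ are determined by $\zeta$.

*Proof.* We may take $(a,b)$ uniform and independent of $\zeta$. Fix a value of $\zeta$, omit it from the notation, and let $\delta$ be the conditional probability that the equation fails. As $\delta$ has mean $O(\varepsilon)$, we may discard the values of $\zeta$ with $\delta\ge1/6$.

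For each $c\in A$, the equations at $(a+c,b)$ and $(a,b+c)$ give
$$F(a+c)-F(a)=G(b+c)-G(b)$$
with probability at least $1-2\delta$. The two sides are independent. Hence some value $L(c)$ is taken by the left side with probability at least $1-2\delta$, and by the right side with probability at least $1-4\delta$. Since $6\delta<1$, telescoping gives $L(c+c')=L(c)+L(c')$.

Averaging over $c$ shows that $F-L$ agrees at two independent points with probability $1-O(\delta)$. So it takes a single value with that probability, and the same holds for $G-L$. ∎

Finally, suppose that $\alpha\in\Omega$ lies in $\Omega_0\subseteq\Omega$ with probability $1-\delta$, where $\delta=O(\varepsilon)$. Conditioning on the indicator of this event gives
$$H(\alpha)\le(1-\delta)H(\alpha\mid\alpha\in\Omega_0)+\delta\log|\Omega|+O\big(\varepsilon\log\tfrac1\varepsilon\big).\tag{1}$$

### 2.2. Definable sets

As in [Boe25], an $\mathbb F$-definable set $X$ is given by a first-order formula in the language of rings with parameters in $\mathbb F$, and $X(\mathbb G)$ is its solution set in an extension $\mathbb G$. Varieties are affine and may be reducible. We need two results of Chatzidakis, van den Dries and Macintyre. The first is the one-variable case of their main theorem. The second is their Proposition 2.7 applied to large finite fields; see also [Kow07, Section 5].

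**Theorem 2.3** ([CDM92]). Let $\varphi(y)$ be a formula in a tuple of variables $y$.

(a) There are constants $m$ and $\mu>0$ such that, in any $\mathbb F_q$ and for any values of all variables but the last, the number of solutions in the last variable is at most $m$ or at least $\mu q$.

(b) There are an integer $k$ and finitely many integer polynomials $g_i(c,y,T)$ with the following property. Let $q$ be large and let $c=(c_2,\dots,c_k)$ list the coefficients of any monic irreducible polynomials of degrees $2,\dots,k$ over $\mathbb F_q$. Then $\varphi(y)$ holds in $\mathbb F_q$ if and only if each equation $g_i(c,y,w_i)=0$ has a solution $w_i\in\mathbb F_q$.

### 2.3. The configuration of all polynomials of bounded degree

Fix a prime $p$ and integers $n\ge0$ and $D\ge\max\{p,3\}$. Implied constants may depend on these three numbers. Let $P$ be the space of polynomials over $\mathbb F_p$ of degree at most $D$ in the variables $x_1,\dots,x_n,t_1,\dots,t_{D+4}$. With six more variables, put
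$$E=P\oplus\mathbb F_ps_1\oplus\dots\oplus\mathbb F_ps_6 .$$
This finite set is our ground set. For a commutative $\mathbb F_p$-algebra $A$ and a point $z\in A^{n+D+10}$, let $\operatorname{ev}(z)=(f(z):f\in E)$. We write $z_v$ for the coordinate of $z$ belonging to the variable $v$. The element
$$\wp=t_1^p-t_1$$
of $E$ will play a special role.

**Definition 2.4.** Let $\Sigma$ be a set of $Q\ge2$ symbols. A $\Sigma^E$-valued random vector $\eta$ is an *$\varepsilon$-model* if

- (M1) $H(\eta_g\mid\eta_I)\le\varepsilon$ whenever $I\subseteq E$ and $g\in E$ lies in the ring $\mathbb F_p[I]$,

and if $H(\eta_I\mid\eta_J)\ge|I|\log Q-\varepsilon$ in each of the following cases:

- (M2) $I$ is linearly independent modulo $P$, and $J=P$;
- (M3) $I\subseteq\{t_1,\dots,t_{D+4}\}$, and $J$ consists of the elements of $P$ in which no variable from $I$ occurs;
- (M4) $I=\{t_1^p\}$ and $J=\emptyset$.

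**Example 2.5.** Let $\mathbb G$ be a field with $q=p^e$ elements and let $\xi$ be any random point of $\mathbb G^n$. Assign independent uniform values to the $t_j$ and $s_j$, independently of $\xi$, and let $\widehat\xi$ be the image of the resulting point under $\operatorname{ev}$. Then $\widehat\xi$ satisfies (M1)–(M4) with no error. The additive map $a\mapsto a^p-a$ has kernel $\mathbb F_p$, so
$$H(\widehat\xi_\wp)=\log q-\log p.\tag{2}$$

## 3. Recovering a ring from entropies

The symbols of an $\varepsilon$-model carry no structure, and the symbols of different components are unrelated. We first identify all components with elements of one vector space and then find a multiplication on it.

### 3.1. Addition

The following lemma is a version of the known stability of group operations [EKK+00, GL20]. We include a proof because we need a linear error bound under approximate cancellation.

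**Lemma 3.1.** Let $\circ$ be a binary operation on $\Sigma$ and let $\alpha,\beta,\gamma$ be independent and uniform on $\Sigma$. Suppose that
$$(\alpha\circ\beta)\circ\gamma\doteq\alpha\circ(\beta\circ\gamma),\qquad \alpha\circ\beta\doteq\beta\circ\alpha,$$
and that $\beta$ is determined by $(\alpha,\alpha\circ\beta)$. Then there are an abelian group $A$ of order $(1+O(\varepsilon))Q$ and a map $\iota\colon\Sigma\to A$, injective outside a set of $O(\varepsilon Q)$ symbols, such that $\iota(\alpha\circ\beta)\doteq\iota(\alpha)+\iota(\beta)$.

*Proof.* The map $b\mapsto a\circ b$ is injective on the symbols $b$ which are correctly recovered from $(a,a\circ b)$. Extend this restriction to a permutation $\lambda_a$. Replacing $a\circ b$ by $\lambda_ab$ preserves the hypotheses.

Let $d$ be the normalized Hamming distance on the symmetric group of $\Sigma$. It is invariant under multiplication on both sides. For a permutation $g$ define
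$$\rho(g)=\mathbb E\,d(g\lambda_\beta,\lambda_{g\beta}).$$
Then $\rho(gh)\le\rho(g)+\rho(h)$ and $\rho(g^{-1})=\rho(g)$. Approximate associativity says that $\bar\rho:=\mathbb E\rho(\lambda_\alpha)=O(\varepsilon)$.

The fixed points of $g$ alone contribute $(1-d(g,1))\,d(g,1)$ to $\rho(g)$. Hence $d(g,h)\le1/2$ implies $d(g,h)\le2\rho(g)+2\rho(h)$. On
$$\Gamma=\{g:\rho(g)\le1/40\},$$
the condition $d(g,h)\le1/2$ therefore implies $d(g,h)\le1/10$ and is an equivalence relation. Let $A$ be the set of its classes.

The random permutation $g'=\lambda_{g\beta}\lambda_\beta^{-1}$ satisfies $\mathbb E\,d(g,g')=\rho(g)$ and $\mathbb E\rho(g')\le2\bar\rho$. By Markov's inequality, some value of it has $d(g,g')\le3\rho(g)$ and $\rho(g')\le6\bar\rho$. So each class $c$ has a representative $g_c$ with $\rho(g_c)\le6\bar\rho$. Define $cc'=[g_cg_{c'}]$.

If $g$, $h$ and $gh$ lie in $\Gamma$, then $d(gh,g_{[g]}g_{[h]})\le1/5$, so $[gh]=[g][h]$. Inverses of representatives and products of up to three representatives lie in $\Gamma$. Thus $A$ is a group.

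Put $\iota(a)=[\lambda_a]$ if $\lambda_a\in\Gamma$, and define $\iota$ arbitrarily elsewhere. Suppose $\rho(g)\le1/80$. With probability $1-O(\rho(g)+\varepsilon)$ we have $\rho(\lambda_\beta)\le1/80$, $\lambda_{g\beta}\in\Gamma$ and $d(g\lambda_\beta,\lambda_{g\beta})\le1/2$, and then
$$\iota(g\beta)=[g]\,\iota(\beta).$$
Taking $g=\lambda_\alpha$ gives $\iota(\alpha\circ\beta)\doteq\iota(\alpha)\iota(\beta)$. Taking $g=g_c$ and averaging over $c$ shows that $\iota(\beta)$ is within total variation $O(\varepsilon)$ of uniform. In particular $|A|\le(1+O(\varepsilon))Q$. Moreover, more than $3/4$ of all pairs in $A$ commute, so $A$ is abelian.

By commutativity, $\alpha$ is determined by $(\beta,\lambda_\alpha\beta)$. So all but $O(\varepsilon Q)$ symbols $a$ satisfy $\lambda_a\in\Gamma$ and are correctly recovered from $(b,\lambda_ab)$ for more than $3/4$ of all $b$. Two distinct such symbols have $d(\lambda_a,\lambda_{a'})>1/2$. This gives the injectivity and the lower bound on $|A|$. ∎

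**Proposition 3.2.** For every $\varepsilon$-model $\eta$ there are an $\mathbb F_p$-vector space $A$ of size $(1+O(\varepsilon))Q$ and maps $\phi_f\colon\Sigma\to A$ such that $y_f=\phi_f(\eta_f)$ determines $\eta_f$, and
$$y_{f+g}\doteq y_f+y_g\qquad\text{for all }f,g\in E.$$

*Proof.* Call elements of $E$ *independent* if they are linearly independent modulo $P$. For each independent pair $u,v$, use (M1) to choose an operation $\mu_{u,v}$ on $\Sigma$ with $\eta_{u+v}\doteq\mu_{u,v}(\eta_u,\eta_v)$.

*Step 1: identifying the alphabets.* Let $\omega$ be a copy of $\eta$, and let $\alpha,\beta$ be uniform on $\Sigma$ and independent of each other and of $\omega$. For an independent pair $u,v$ define
$$T_{u,v}(a)=\mu_{u,v-u}(a,\omega_{v-u}),$$
so that $T_{u,v}(\omega_u)\doteq\omega_v$. For independent $u,v,w$ we have
$$T_{v,u}T_{u,v}\alpha\doteq\alpha,\qquad T_{v,w}T_{u,v}\alpha\doteq T_{u,w}\alpha,\tag{3}$$
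$$\mu_{u+w,v}(T_{u,u+w}\alpha,\beta)\doteq T_{u+v,u+v+w}\,\mu_{u,v}(\alpha,\beta).\tag{4}$$
Indeed, the components of $\omega$ used in (3) are determined by $(\omega_{v-u},\omega_{w-u})$, over which $\omega_u$ is free by (M2). So we may substitute $\omega_u$ for $\alpha$, and then (3) is clear. In (4) only $\omega_w$ is used. Substituting $(\omega_u,\omega_v)$ for $(\alpha,\beta)$ turns both sides into $\omega_{u+v+w}$.

Fix a value of $\omega$ for which all instances of (3) and (4) remain valid. By the first relation in (3), each $T_{u,v}$ becomes a permutation after a change on $O(\varepsilon Q)$ symbols. This preserves (3) and (4), since all arguments of the maps $T_{u,v}$ there are close to uniform.

For each $u\notin P$ choose $u'$ such that $u,u'$ and $u',s_1$ are independent pairs, and put $\Theta_u=T_{u',s_1}T_{u,u'}$. Given an independent pair $u,v$, choose $w$ outside the span of $P,u,u',v,v',s_1$. Repeated use of (3) gives
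$$T_{s_1,w}\Theta_vT_{u,v}\alpha\doteq T_{v,w}T_{u,v}\alpha\doteq T_{u,w}\alpha\doteq T_{s_1,w}\Theta_u\alpha .$$
Hence $\Theta_vT_{u,v}\alpha\doteq\Theta_u\alpha$. Rename the symbols of $\eta_u$ by $\Theta_u$ and transform all maps accordingly. Now $T_{u,v}\alpha\doteq\alpha$ for every independent pair.

*Step 2: the group.* Relation (4) now says that $\mu_{u,v}(\alpha,\beta)\doteq\mu_{\tilde u,v}(\alpha,\beta)$ whenever $u,\tilde u,v$ are independent. The same holds in the second index, because $\mu_{u,v}(\alpha,\beta)\doteq\mu_{v,u}(\beta,\alpha)$. Since $\dim E/P=6$, any two independent pairs are linked by four such moves, passing through a pair which is independent over both.

So there is a single operation $\circ$ with $\eta_{u+v}\doteq\eta_u\circ\eta_v$ for all independent $u,v$. By (M1) and (M2) it satisfies the hypotheses of Lemma 3.1. Put $\bar\eta_u=\iota(\eta_u)$ for $u\notin P$. This variable determines $\eta_u$ and is close to uniform on $A$, and $\bar\eta_{u+v}\doteq\bar\eta_u+\bar\eta_v$ for independent $u,v$. Adding $v$ to $u$ a total of $p$ times gives $p\bar\eta_v\doteq0$. So the $p$-torsion subgroup contains more than half of $A$, and $pA=0$.

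*Step 3: all of $E$.* Let $f\in E$ and let $u,v$ be linearly independent modulo $P+\mathbb F_pf$. Then
$$\bar\eta_{f+u}+\bar\eta_v\doteq\bar\eta_{f+u+v}\doteq\bar\eta_u+\bar\eta_{f+v}.$$
Up to $\doteq$, the difference $\bar\eta_{f+u}-\bar\eta_u$ is thus the same for all $u\notin P+\mathbb F_pf$. It is determined by $(\eta_f,\eta_u)$, and also by $(\eta_f,\eta_v)$, over which $\eta_u$ is free. By Lemma 2.1(b) it agrees up to $\doteq$ with some $y_f=\phi_f(\eta_f)$.

For $u$ outside the span of $P,f,g$ we obtain
$$y_{f+g}\doteq(\bar\eta_{f+g+u}-\bar\eta_{g+u})+(\bar\eta_{g+u}-\bar\eta_u)\doteq y_f+y_g .$$
Finally, $\eta_f$ is determined by $(\eta_{f+u},\eta_u)$, hence by $(y_f,\eta_u)$, and hence by $y_f$ according to Lemma 2.1(b). ∎

### 3.2. Multiplication and the Frobenius map

**Theorem 3.3.** Let $\eta$ be an $\varepsilon$-model, with $\varepsilon$ small in terms of $p,n,D$. There are a product $A$ of $m\ge1$ finite fields of characteristic $p$ with $|A|=(1+O(\varepsilon))Q$, maps $\phi_f\colon\Sigma\to A$, and a random point $z\in A^{n+D+10}$ such that:

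1. for every $f\in E$ we have $\phi_f(\eta_f)\doteq f(z)$, and $f(z)$ determines $\eta_f$;
2. $z_{t_1}$ is free over $(z_{x_1},\dots,z_{x_n})$;
3. $H(\eta_\wp)\le\log Q-\big(1-O(\varepsilon\log\frac1\varepsilon)\big)\,m\log p$.

*Proof.* Take $A$ and $y_f$ from Proposition 3.2. If $\eta_f$ is close to uniform, then $\phi_f$ is injective outside $O(\varepsilon Q)$ symbols, so it sends the uniform distribution on $\Sigma$ to one close to uniform on $A$. Consequently the statements about determination and freeness given by (M1)–(M4) hold for $y$ as well.

Call a variable $t\in\{t_1,\dots,t_{D+4}\}$ *fresh* for some elements of $P$ if it occurs in none of them. If $t$ is fresh for $f$ and $g$, then $y_t$ is free over $(y_f,y_g)$, and so is $y_{f+t}\doteq y_f+y_t$.

*Step 1: multiplication operators.* Let $g\in P$ have degree less than $D$ and at least two fresh variables. We claim that there is an endomorphism $M_g$ of $A$, which is a function of $y_g$, such that
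$$y_{gf}-M_gy_f\ \text{ is determined by }y_g\tag{5}$$
whenever $f\in P$, $\deg f+\deg g\le D$, and $f,g$ have a common fresh variable.

For distinct fresh $t,t'$ we have $y_{gt}+y_{gt'}\doteq y_{g(t+t')}$. The three terms are determined by $y_g$ together with $y_t$, $y_{t'}$ and $y_t+y_{t'}$, respectively. Lemma 2.2 yields an $M_g$ satisfying (5) for $f=t$ and $f=t'$. By Lemma 2.1(c), property (5) for one fresh variable fixes $M_g$ up to $\doteq$. So the same $M_g$ works for all fresh variables.

For general $f$, let $R_f$ be the expression in (5) and let $t$ be fresh for $f$ and $g$. Then $R_f\doteq R_{f+t}-R_t$ is determined by $(y_{f+t},y_g)$. It is also determined by $(y_f,y_g)$, over which $y_{f+t}$ is free. Lemma 2.1(b) proves the claim.

Suppose that $f,g$ have degree less than $D$ and two common fresh variables, one of which is $t$. Expand $y_{(f+g)t}$ and $y_{f(gt)}$ in two ways using (5), and compare the coefficients of $y_t$ by Lemma 2.1(c). This gives
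$$M_{f+g}\doteq M_f+M_g,\qquad M_{fg}\doteq M_fM_g\ \text{ if }\deg fg<D.\tag{6}$$

*Step 2: dependence on $y_g$.* There are a linear map $B\colon A\to\operatorname{End}(A)$ and non-random endomorphisms $L_g$ such that
$$M_g\doteq B(y_g)+L_g\tag{7}$$
for all $g$ of degree less than $D$ with at least three fresh variables. For the variables $t_j$ this is Lemma 2.2 applied to $M_t+M_{t'}\doteq M_{t+t'}$, and Lemma 2.1(c) shows that $B$ is the same for all of them. For general $g$ and fresh $t$,
$$M_g-B(y_g)\doteq M_{g+t}-B(y_{g+t})-L_t .$$
The right side is a function of $y_{g+t}$, which is free over the left side. By Lemma 2.1(b) both are nearly constant. We also see that $L_{g+t}=L_g+L_t$.

*Step 3: the ring.* Define a bilinear product on $A$ by $a\cdot b=B(a)b$. With $a=y_{t_1}$ and $b=y_{t_2}$, expanding $y_{t_1t_2}$ by (5) and (7) in both orders shows that
$$a\cdot b-b\cdot a\doteq F(a)+G(b)$$
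for some functions $F,G$. Take independent uniform $a,a',b,b'$ and form the alternating sum of this relation over $\{a,a'\}\times\{b,b'\}$. The commutator then vanishes at $(a-a',b-b')$ with probability $1-O(\varepsilon)$. By Lemma 2.1(c) it vanishes identically.

Let $v$ be one of the variables $x_i,t_j$ and let $t$ be fresh for it. Since $D\ge3$, relation (6) gives $M_vM_t\doteq M_tM_v$. By (7) and Lemma 2.1(c), $M_v$ commutes with all of $B(A)$ with probability $1-O(\varepsilon)$.

For $v=t_1$ this says that the affine subspace of those $a$ for which $B(a)+L_{t_1}$ commutes with $B(A)$ contains more than half of $A$. So it is all of $A$, and the maps $B(a)$ commute with each other. Hence
$$a\cdot(b\cdot c)=a\cdot(c\cdot b)=c\cdot(a\cdot b)=(a\cdot b)\cdot c .$$
Thus $A$ is a commutative ring, so far possibly without a unit. By (7), each $L_v$ commutes with $B(A)$.

*Step 4: products of monomials.* Let $f,g$ be non-constant monomials with $fg\in P$. They have at least four common fresh variables, and we let $t$ be one of them. For $g'\in\{g,t,g+t\}$ put
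$$R(g')=y_{fg'}-y_f\cdot y_{g'}-L_fy_{g'}-L_{g'}y_f .$$
By (5), (7) and commutativity, $R(g')$ is determined by $y_f$ and also by $y_{g'}$. For $g'=t$ and $g'=g+t$, the variable $y_{g'}$ is free over $y_f$, so $R(g')$ is nearly constant. Therefore $R(g)\doteq R(g+t)-R(t)$ is nearly constant. By (M1), so is $y_1$, the component of the constant polynomial $1$.

Fix one outcome at which all instances of additivity, (6) and (7) hold exactly, and at which $y_1$ and all the expressions $R(g)$ take their typical values. Subtract from each $y_f$ its value at this outcome. This preserves additivity, replaces $L_g$ in (7) by the value of $M_g$ at the outcome, and shifts each $R(g)$ by a constant. The new $L_v$ still commute with $B(A)$. Now $y_1\doteq0$, and for non-constant monomials with $fg\in P$,
$$y_{fg}\doteq y_f\cdot y_g+L_fy_g+L_gy_f,\qquad L_{fg}=L_fL_g\ \text{ if }\deg fg<D.\tag{8}$$

*Step 5: the ring is reduced.* Put $t=t_1$, $a=y_t$, $L=L_t$ and $U=B(a)+L$. By (8) we have $y_{t^{j+1}}\doteq Uy_{t^j}+L^ja$ for $1\le j<p$. The operators $U$ and $L$ commute and the characteristic is $p$, so
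$$y_{t^p}\doteq\sum_{j=0}^{p-1}U^jL^{p-1-j}a=(U-L)^{p-1}a=a^p .$$
By (M4), the image of the additive map $a\mapsto a^p$ contains more than half of $A$. This map is therefore bijective, and $A$ has no non-zero nilpotents.

The $\mathbb F_p$-algebra obtained by adjoining a unit to $A$ is finite and reduced, so it is a product of fields. Its ideal $A$ is then also a product of fields, say of $m$ of them. We have $m\ge1$ because $|A|\ge(1-O(\varepsilon))Q>1$.

*Step 6: the point $z$.* For $v\in\{x_i,t_j\}$, the map $L_v$ commutes with all multiplications, so it is multiplication by $\ell_v=L_v1$. Put $\ell_{s_j}=0$, and define $z_v=y_v+\ell_v$ for every variable $v$.

By (8), $L_f$ is multiplication by $f(\ell)$ for each non-constant monomial $f$ of degree less than $D$. The first relation in (8) becomes
$$y_{fg}+(fg)(\ell)\doteq(y_f+f(\ell))\cdot(y_g+g(\ell)).$$
By induction, $y_f+f(\ell)\doteq f(z)$ for all monomials in $E$, and by additivity for all $f\in E$. Translating the maps $\phi_f$ proves the first two assertions.

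For the third, the map $a\mapsto a^p-a$ has a kernel of size $p^m$ on $A$. Since $\wp(z)$ determines $\eta_\wp$, the latter lies in a set of at most $|A|/p^m$ symbols with probability $1-O(\varepsilon)$. Now apply (1). ∎

## 4. Recovering definable sets from entropy profiles

### 4.1. Varieties

Conditions (M1)–(M4) do not distinguish a field from a product of fields. The constant term in (2) does, because by Theorem 3.3 each factor costs about $\log p$.

**Proposition 4.1.** Let $\xi$ and $\widehat\xi$ be as in Example 2.5, and suppose that $\xi_n$ is a constant $\theta$ of degree less than $D$ over $\mathbb F_p$. Let $\eta$ be $\mathbb G^E$-valued with $\|h_\eta-h_{\widehat\xi}\|\le\varepsilon$. Then there are a relabeling $\sigma$ and a random point $z\in\mathbb G^{n+D+10}$ such that
$$\sigma\eta\doteq\operatorname{ev}(z),\qquad z_{x_n}\doteq\theta,\qquad f(z)\doteq0$$
for every $f\in\mathbb F_p[x_1,\dots,x_n]$ of degree less than $D$ which vanishes on the support of $\xi$.

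*Proof.* The vector $\eta$ is a $2\varepsilon$-model with $Q=q$, so Theorem 3.3 applies. Comparing its third assertion with (2) gives $m=1$. Then $|A|$ and $q$ are powers of $p$ with ratio $1+O(\varepsilon)$, so they are equal and we may identify $A$ with $\mathbb G$. Each $\phi_f$ is injective on a set which contains $\eta_f$ with probability $1-O(\varepsilon)$. Extending these restrictions to permutations defines $\sigma$.

If $f$ vanishes on the support of $\xi$, then $H(\eta_{ft_1})\le\varepsilon$, so $f(z)z_{t_1}$ is nearly constant. Since $z_{t_1}$ is free over $f(z)$, Lemma 2.1(c) gives $f(z)\doteq0$.

This applies to the minimal polynomial of $\theta$. Moreover $z_{x_n}$ is nearly constant, since $H(\eta_{x_n})\le\varepsilon$. Its typical value is thus a conjugate of $\theta$. Composing all coordinates of $\sigma$ and $z$ with one automorphism of $\mathbb G$ makes it $\theta$. ∎

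**Theorem 4.2.** Let $V$ be a variety over a finite field $\mathbb F$. There is an $\mathbb F$-variety $\widehat V\subseteq\mathbb A^E$, isomorphic to the product of $V$ with an affine space and having the coordinates of $V$ among its own, and there is a constant $C$, with the following property.

Let $\mathbb G/\mathbb F$ be finite with $V(\mathbb G)\ne\emptyset$, and let $0<\varepsilon\le1/2$. For every non-empty $S\subseteq\mathbb G^E$ with $\|h_S-h_{\widehat V(\mathbb G)}\|\le\varepsilon$, there is a relabeling $\sigma$ such that
$$|\sigma S\,\triangle\,\widehat V(\mathbb G)|\le C\varepsilon\,|\widehat V(\mathbb G)| .$$

*Proof.* Write $\mathbb F=\mathbb F_p(\theta)$ and $V\subseteq\mathbb A^{n-1}$. Replacing $\theta$ by $x_n$ turns the equations of $V$ into polynomials over $\mathbb F_p$. Choose $D\ge\max\{p,3\}$ larger than their degrees and the degree of $\theta$, and set
$$\widehat V=\operatorname{ev}(V\times\{\theta\}\times\mathbb A^{D+10}).$$
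The entropies of the full ground set give $e^{-\varepsilon}\le|S|/|\widehat V(\mathbb G)|\le e^\varepsilon$. By enlarging $C$ we may therefore assume that $\varepsilon$ is small. Proposition 4.1 then gives $|\sigma S\setminus\widehat V(\mathbb G)|=O(\varepsilon)|S|$. The two estimates together prove the claim. ∎

Letting $\varepsilon\to0$ shows that the subsets of $\mathbb G^E$ with the same profile as $\widehat V(\mathbb G)$ are exactly its relabelings.

### 4.2. Definable sets and arbitrary distributions

Two difficulties remain. A definable set need not be described by equations. Also, if $\eta$ is not uniform on its support, then an exceptional event of probability $\varepsilon$ can carry entropy of order $\varepsilon\log q$, which could hide a lack of uniformity elsewhere.

The second difficulty disappears for sets of positive density in an affine space. We reduce to this case by isolating points with random conditions, in the spirit of Valiant and Vazirani [VV86].

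**Lemma 4.3.** Let $X$ be $\mathbb F$-definable in variables $x$. There are an $\mathbb F$-definable set $Z$ in variables $(x,u)$ and a constant $\mu>0$ such that, for all finite $\mathbb G/\mathbb F$ with $X(\mathbb G)\ne\emptyset$:

1. the projection to $x$ maps $Z(\mathbb G)$ onto $X(\mathbb G)$ with fibers of equal size;
2. the projection to $u$ is injective on $Z(\mathbb G)$, and its image has density at least $\mu$ in its affine space.

*Proof.* Let $N$ index the variables $x$ and let $q=|\mathbb G|$. We first partition $X$ into finitely many definable sets $X_j$, with subsets $I_j\subseteq N$, having two properties. The projection to $I_j$ has fibers of bounded size on $X_j$, and $X_j(\mathbb G)$ is empty or has at least $\mu_0q^{|I_j|}$ points, for a constant $\mu_0>0$.

This is done by induction on $|N|$, the case $N=\emptyset$ being trivial. Split $X$ according to whether the fiber in the last variable is small or large in the sense of Theorem 2.3(a). Partition the projections of the two parts and pull the pieces back. For the pieces with large fibers, add the last index to $I_j$.

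Let $d$ be the largest $|I_j|$ with $X_j(\mathbb G)\neq\emptyset$. It depends on $\mathbb G$, but each of its possible values is described by a first-order sentence. For $x\in X_j$, let $\beta(x)\in\mathbb G^d$ be $x_{I_j}$ padded with zeros. For $v\in\mathbb G^{|N|}$ put
$$X^v=\{x\in X(\mathbb G):\beta(x)=(v_1,\dots,v_d)\}.$$
This is a definable family of sets whose sizes are bounded by a constant $m$. Every $x\in X(\mathbb G)$ lies in exactly $q^{|N|-d}$ of them, and $|X(\mathbb G)|\ge\mu_0q^d$.

Let $K=\{a^p-a:a\in\mathbb G\}$, a definable subgroup of index $p$. Let $u=(v,\ell,v')$, where $\ell$ is a polynomial in $x$ of degree less than $m$, given by its coefficients, and $v'\in\mathbb G^m$. Define $Z$ by the following conditions:

- $x\in X^v$, and $x$ is the unique point of $X^v$ at which $\ell$ takes a value in $K$;
- $v'_i\notin K$ for $|X^v|<i\le m$.

Clearly $u$ determines $x$. By interpolation, the values of a uniformly random $\ell$ at up to $m$ distinct points are independent and uniform. So for each pair $(x,v)$ with $x\in X^v$, the proportion of admissible $(\ell,v')$ is exactly $\kappa=p^{-1}(1-p^{-1})^{m-1}$. Both assertions follow, with $\mu=\kappa\mu_0$. ∎

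**Theorem 4.4.** Let $X$ be an $\mathbb F$-definable set with coordinates indexed by $N$. There are an $\mathbb F$-definable set $\widehat X$ with coordinates indexed by $E\supseteq N$ and a constant $C$ such that the following holds for every sufficiently large finite $\mathbb G/\mathbb F$ with $X(\mathbb G)\neq\emptyset$.

1. The uniform distribution on $\widehat X(\mathbb G)$ has the uniform distribution on $X(\mathbb G)$ as its $N$-marginal.
2. Let $0<\varepsilon\le1/2$ and let $\eta$ be any $\mathbb G^E$-valued random vector with $\|h_\eta-h_{\widehat X(\mathbb G)}\|\le\varepsilon$. Then some relabeling of $\eta_N$ is within total variation distance $C\sqrt{\varepsilon\log(1/\varepsilon)}$ of the uniform distribution on $X(\mathbb G)$.

*Proof.* Take $Z$ from Lemma 4.3 and write $\mathbb F=\mathbb F_p(\theta)$. Then $Z$ is defined by $\varphi(x,u,\theta)$ for a formula $\varphi$ without parameters. Let $k$ and $g_i$ be given by Theorem 2.3(b). We define a set $W$ whose points consist of $(x,u)\in Z$, a coordinate equal to $\theta$, and three further groups of coordinates.

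*Irreducibility data.* For $2\le j\le k$, include the coefficients $c_j$ of a monic irreducible polynomial $F_j$ of degree $j$. Identify $R_j=\mathbb G[T]/(F_j)$ with $\mathbb G^j$. Include $a_j,b_j,\gamma_j\in R_j$ and $e_j,\tau_j\in\mathbb G$ such that $\gamma_j$ is not of the form $a^p-a$ with $a\in R_j$, and
$$e_j\operatorname{disc}(F_j)=1,\qquad\tau_j^p=\tau_j,\qquad b_j=a_j^p-a_j+\tau_j\gamma_j.\tag{9}$$
In coordinates, (9) consists of polynomial equations over $\mathbb F_p$.

*Witnesses.* Include $w=(w_i)$ with
$$g_i(c,x,u,\theta,w_i)=0\quad\text{for all }i,\tag{10}$$
and require $w_i=0$ when $g_i(c,x,u,\theta,T)$ is the zero polynomial. For given $(x,u,c)$, the number $\nu$ of such $w$ lies between $1$ and a constant $\nu_0$.

*Padding.* Include one of the first $\nu_0!/\nu$ standard unit vectors of length $\nu_0!$.

The set $W$ is $\mathbb F$-definable. Because of the padding, the uniform distribution on $W(\mathbb G)$ makes $(x,u)$ uniform on $Z(\mathbb G)$, and it makes the irreducibility data uniform on their possible values. The elements $a^p-a$ form a subgroup of index $p$ in the field $R_j$, and $\gamma_j$ lies outside it. Hence $b_j$ is uniform and independent of $(c_j,\gamma_j)$.

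Let $n$ be the number of coordinates of $W$, with $\theta$ placed last. Choose $D\ge\max\{p,3\}$ larger than the degrees of (9), of the $g_i$ and of $\theta$. Set $\widehat X=\operatorname{ev}(W\times\mathbb A^{D+10})$. The first assertion follows from Lemma 4.3.

For the second we may assume that $\varepsilon$ is small. Relabel $\eta$ according to Proposition 4.1. With probability $1-O(\varepsilon)$, its components belonging to $W$ then satisfy (9) and (10). We denote them by the names of the corresponding coordinates. The assumption on the profile shows that $b_j$ is free over $(c_j,\gamma_j)$.

We claim that $F_j$ is irreducible with probability $1-O(\varepsilon)$. By (9) it is separable with that probability. If it is separable and reducible, then $R_j$ is a product of at least two fields. In that case
$$\{a^p-a+\tau\gamma_j:a\in R_j,\ \tau\in\mathbb F_p\}$$
is a subgroup of index at least $p$ which depends only on $(c_j,\gamma_j)$. An independent uniform element misses this subgroup with probability at least $1/2$, while by (9) the variable $b_j$ misses it with probability $O(\varepsilon)$. The claim follows from the freeness of $b_j$.

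Theorem 2.3(b) now shows that $(x,u)\in Z(\mathbb G)$ with probability $1-O(\varepsilon)$. Let $Y$ be the projection of $Z(\mathbb G)$ to $u$ and let $\delta=\Pr[u\notin Y]=O(\varepsilon)$. We have $H(u)\ge\log|Y|-\varepsilon$, and the ambient space of $Y$ has at most $|Y|/\mu$ points. So (1) gives
$$(1-\delta)\big(\log|Y|-H(u\mid u\in Y)\big)\le\varepsilon+\delta\log\tfrac1\mu+O\big(\varepsilon\log\tfrac1\varepsilon\big).$$
By Pinsker's inequality, $u$ is within total variation $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of uniform on $Y$. The map $Y\to X(\mathbb G)$ with graph $Z(\mathbb G)$ has fibers of equal size, and it sends $u$ to $x$ with probability $1-O(\varepsilon)$. This proves the theorem. ∎

### 4.3. The constant term of an algebraic matroid

Take $n=0$ and $D=\max\{p,3\}$. Let $\mathsf M_p$ be the algebraic matroid on $E$, with rank function $r(I)=\operatorname{trdeg}\mathbb F_p(I)/\mathbb F_p$. Let $r_\ell$ be the rank function of the direct sum of $\ell$ copies of $\mathsf M_p$, which is again algebraic over $\mathbb F_p$.

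By [Mat24, Boe25], $\ell$ independent copies of the vector in Example 2.5 have profile $r_\ell\log q+O(\ell)$. No distribution on alphabets of the corresponding size does better in order of magnitude.

**Theorem 4.5.** For every prime $p$ there is a constant $c_p>0$ with the following property. Let $\ell\ge1$ and $Q\ge2$, and let $\eta$ be a random vector on the ground set of $r_\ell$ whose components take at most $Q$ values each. Then
$$\|h_\eta-r_\ell\log Q\|\ge c_p\,\ell .$$

*Proof.* Define the *defect* of a $\Sigma^E$-valued vector $\zeta$ as the sum of the following non-negative terms:

- the entropies $H(\zeta_g\mid\zeta_I)$ occurring in (M1);
- the differences $|I|\log Q-H(\zeta_I\mid\zeta_J)$ for the pairs $(I,J)$ in (M2)–(M4) and for the additional pair $(\{\wp\},\emptyset)$.

A vector of defect at most $\varepsilon$ is an $\varepsilon$-model with $H(\zeta_\wp)\ge\log Q-\varepsilon$. For small $\varepsilon$ this contradicts Theorem 3.3. So the defect is always at least some $\varepsilon_p>0$, independently of $Q$. On the other hand, every term vanishes when entropy is replaced by $r\log Q$. For the additional pair, this holds because $\wp$ is transcendental.

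Let $\Delta=\|h_\eta-r_\ell\log Q\|$, and write $\eta^j$ for the part of $\eta$ on the $j$-th summand. Choose a uniformly random set $K$ of $\lfloor\ell/2\rfloor$ summands and then a uniformly random $j\notin K$. Consider the defect of the conditional law of $\eta^j$ given $\eta^K$, averaged over $K$, $j$ and the value of $\eta^K$.

Given $K'=K\cup\{j\}$, the index $j$ is uniform in $K'$. For a term of the first kind, the chain rule gives
$$\sum_{j\in K'}H\big(\eta^j_g\mid\eta^j_I,\eta^{K'\setminus j}\big)\le H\big(\eta^{K'}_g\mid\eta^{K'}_I\big)\le2\Delta .$$
Given $K$, the index $j$ is uniform in the complement $K^c$. For a term of the second kind, subadditivity gives
$$\sum_{j\in K^c}\Big(|I|\log Q-H\big(\eta^j_I\mid\eta^j_J,\eta^K\big)\Big)\le|K^c||I|\log Q-H\big(\eta^{K^c}_I\mid\eta^{K^c}_J,\eta^K\big)\le2\Delta .$$
Both $K'$ and $K^c$ have at least $\ell/2$ elements, so every term has average at most $4\Delta/\ell$. The number of terms depends only on $p$, and their sum is at least $\varepsilon_p$. ∎

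This has a consequence for secret sharing. Delete the loops of $\mathsf M_p$, which are the constant polynomials. Choose one remaining element $o$ as the secret and let the others be participants. A set of participants is *qualified* if it spans $o$.

**Corollary 4.6.** There is a constant $c'_p>0$ such that the following holds for all $Q\ge2$. If the secret $\eta_o$ is uniform on $Q$ values and every share takes at most $Q$ values, then either some qualified set $I$ has $H(\eta_o\mid\eta_I)\ge c_p'$, or some unqualified set $I$ has $H(\eta_o)-H(\eta_o\mid\eta_I)\ge c'_p$.

*Proof.* For non-constant $f$ and $u\notin P+\mathbb F_pf$, the set $\{f,u,f+u\}$ is a circuit. Any two such $f$ admit a common $u$, so the matroid without its loops is connected.

Consider the linear system consisting of the polymatroid axioms, $h(o)=\log Q$, the bounds $h(i)\le\log Q$, and the equations $h(I\cup o)-h(I)=0$ or $\log Q$ according as $I$ is qualified or not. The Brickell–Davenport theorem [BD91], in its form for polymatroids, says that any solution is $\log Q$ times the rank function of a matroid. By Lehman's theorem, a connected matroid is determined by its circuits through one element. See [MP10] for both statements. So $r\log Q$ is the only solution.

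By Hoffman's theorem [Hof52], the distance of a point from the solution set of a feasible linear system is at most a constant times its largest violation, and the constant does not depend on the right-hand side. Apply this to $h_\eta$, add constant components for the loops, and use Theorem 4.5 with $\ell=1$. ∎

## 5. The role of the hypotheses

The bound on the alphabets in Theorems 4.4 and 4.5 is necessary. Given any random vector, output $k$ independent copies of it with probability $1/k$, and otherwise output a blank symbol in every component. As $k$ grows, the profile tends to the original one while the vector becomes constant with probability tending to one. Likewise, Matúš's theorem makes $r\log Q$ a limit of entropy profiles when the alphabets are unrestricted.

Our enlargement depends on the characteristic through two of its coordinates. Without condition (M4) on $t_1^p$, every finite commutative $\mathbb F_p$-algebra of size $Q$ would give an exact model. With (M4), products of fields still do, and only the entropy of $t_1^p-t_1$ excludes them. Theorem 4.5 has no analogue in characteristic zero, since a matroid algebraic in characteristic zero is linear over some finite field and so has exact representations.

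We have not tried to make $E$ small. It would be useful to know the least size of an algebraic matroid with an unavoidable constant term, and the exact value of that term for some such matroid.

Finally, the proofs need the error in the profile to be below a small constant. They say nothing about errors which are bounded but large. In particular, they do not decide whether every almost-entropic matroid $r$ can be approximated, as algebraic ones can, by profiles $r\log Q+O(1)$ of vectors with $Q$-valued components for infinitely many $Q$.
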